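\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Distributed Optimization with Many Coupling Constraints: Square-Root Messages Are Necessary and Sufficient for the $O(1/k)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods for convex programs with $p$ densely coupled constraints converge at rate $O(1/k)$ by sending $p$ numbers over every link in every iteration. We show that about $\sqrt p$ numbers per iteration give the same rate for the objective and for every individual constraint, even when all functions are nonlinear and nonsmooth. Up to logarithmic factors, accuracy $\epsilon$ costs $p+\sqrt p/\epsilon$ bits per link instead of $p/\epsilon$, whatever the dimensions of the decision variables. The algorithm samples its multipliers, follows its virtual queues through sketches, and keeps the sketches cheap by damping the queues on all time scales. We also prove that every randomized protocol needs $p+\sqrt p/\epsilon$ bits, up to logarithmic factors, when $\epsilon\ge p^{-5/9}$. Consequently, no smaller power of $p$ can serve as the message size of an $O(1/k)$ method.
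\end{abstract}

\section{Introduction}

We study how much communication $n$ agents need to solve
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_i\in\mathbb R^{d_i}}{\operatorname{minimize}}~~&F(x):=\sum_{i=1}^nF_i(x_i)\\
\operatorname{subject~to}~~&g^j(x):=\sum_{i=1}^ng_i^j(x_i)\le0,\quad j=1,\ldots,\bar p.
\end{split}
\end{equation}
Only agent $i$ knows the convex functions $F_i$ and $g_i^j$. None of them has to be differentiable, and $F_i$ may take the value $+\infty$. A linear equality counts as two inequalities.

Wu, Wang and Lu \cite{WWL} solve \eqref{eq:prob} at rate $O(1/k)$ with their algorithm IPLUX. They distinguish sparse constraints, which a few neighbors settle among themselves, from dense ones, for which every agent transmits a multiplier in every iteration. Their Remark~2 counts the variables that this distinction saves. The $p$ dense constraints still cost order $p/\epsilon$ numbers per link at accuracy $\epsilon$. Our question is how much of this cost is unavoidable.

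\subsection{Motivating Examples}

In the following problems, dense constraints are numerous and each must be met individually.

\subsubsection{Resource Allocation}
In power dispatch, the flow on a line depends on almost every generator. There is one limit for each line, period and contingency.

\subsubsection{Distributed Control}
Scenario-based predictive control repeats each shared state constraint for every time step and disturbance scenario.

\subsubsection{Learning from Split Features}
When agents hold different features of the same samples, a bound on each sample's fitting error is a dense constraint.

\subsection{Literature Review}

Later methods for \eqref{eq:prob}, such as \cite{FP,GZ,XX}, also exchange full multiplier vectors. Compressed and quantized variants \cite{Duan,Du} shorten the messages. We know of none that avoids multiplying $p$ by a power of $1/\epsilon$ for general convex problems.

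The closest results concern centralized minimization of the maximum of $p$ convex functions. Ball acceleration uses $\tilde O(p\epsilon^{-2/3}+\epsilon^{-2})$ function and subgradient evaluations \cite{CJJS,Asi}. For smooth functions it uses $\tilde O(p\epsilon^{-2/3}+\sqrt p/\epsilon)$ \cite{CJJS} or $\tilde O(p\epsilon^{-1/3}+\epsilon^{-2})$ \cite{CJJS2}. The leading terms $p\epsilon^{-2/3}$ in the nonsmooth case and $p\epsilon^{-1/3}$ in the smooth case are optimal when functions are queried one at a time \cite{CJJS}. Matrix games can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products \cite{KOS}, each involving $p$ numbers. For online learning with $p$ experts whose costs are summed over servers, \cite{Jia} spends order $p/\epsilon^2$ communication.

The usual lower bounds count rounds for algorithms that obey a span condition \cite{AS,Yar}. Bit complexity goes back to \cite{TL}, whose lower bound grows logarithmically in $1/\epsilon$. It is studied in \cite{VWW,Gha} for linear programs in which each constraint belongs to one server.

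\subsection{Contributions and Paper Organization}

We develop a \underline{s}ketched-\underline{qu}eue \underline{i}mportance-sampled \underline{d}ual algorithm, called SQUID, and prove the following.
\begin{enumerate}
\item After $k$ iterations, the objective error and the largest constraint violation are $O(\ln\bar p/k)$. The dense constraints have by then cost $\tilde O(p+k\sqrt p)$ bits per link.
\item Every randomized protocol needs $\Omega(p+\sqrt p/(\epsilon\ln^3p))$ bits for $p^{-5/9}\le\epsilon\le1/10$. Local computation and interaction are unrestricted.
\item Hence $\sqrt p$ is the optimal average message size at the $O(1/k)$ rate, and any accuracy down to $p^{-1/2}$ costs about as much as transmitting one vector of constraint values.
\end{enumerate}
We do not determine the complexity for $\epsilon<p^{-5/9}$.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:alg} constructs SQUID. Sections~\ref{sec:conv} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

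\subsection{Notation}

We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$, entrywise for vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

\section{Problem Reformulation}\label{sec:form}

\subsection{Constraint Separation and Underlying Graph}

The agents communicate over a connected undirected graph. Following \cite{WWL}, a constraint may be declared \emph{sparse} if it has an owner that equals or neighbors every agent appearing in it. Let $c$ be the largest number of sparse constraints that use any one link. The remaining constraints are \emph{dense}. Their index set is $\cJ$, and $p=|\cJ|\ge1$.

Fix a rooted spanning tree. A number is \emph{shared} if each agent holds one summand of it. A sweep up and down the tree makes a shared number \emph{public}, at a cost of two words per tree link. We count transmitted bits and treat local arithmetic as exact.

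\subsection{Equivalent Problem}

\begin{assumption}\label{asm}
The agents know $R,L,\Lambda>0$ and $\Gamma\ge1$ such that:
\begin{enumerate}[(a)]
\item Each $F_i$ is proper, closed and convex, and $X=\operatorname{dom}F$ has diameter at most $R$.
\item Each $g_i^j$ is convex on $\mathbb R^{d_i}$, with $|g_i^j|\le\Gamma LR$ on $\operatorname{dom}F_i$. Each $g^j$ is $L$-Lipschitz.
\item There are an optimum $x^\star$, of value $F^\star$, and $q^\star\ge0$ with $\|q^\star\|_1\le\Lambda/2$ such that $F(x)+\langle q^\star,g(x)\rangle\ge F^\star$ for all $x$.
\end{enumerate}
\end{assumption}

Slater's condition, assumed in \cite{WWL}, supplies $q^\star$. A convex function that is Lipschitz only on $\operatorname{dom}F_i$ extends to the whole space with the same constant. Unbounded domains can be intersected with balls known to contain an optimum. The constant $\Gamma$ enters only through logarithms.

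Dividing $x$ by $R$, $g$ by $LR$ and $F$ by $\Lambda LR$, we may assume $L=R=\Lambda=1$. We append identically zero dense constraints, at least one, until $p$ is a power of $4$. This multiplies $p$ and $\bar p$ by at most $4$. Set
\[
m=\sqrt p,\qquad h=1+\log_2m,\qquad \ell=\ln\bar p.
\]
Define $\cP(x)=F(x)-F^\star+\max_jg^j(x)$. The maximum is nonnegative, so Assumption~\ref{asm}(c) gives
\begin{equation}\label{eq:pen}
|F(x)-F^\star|\le\cP(x),\qquad 0\le\max_jg^j(x)\le2\cP(x).
\end{equation}
It therefore suffices to make $\cP$ small.

\section{Algorithm}\label{sec:alg}

SQUID has three parts. The first defines multipliers that the network never computes in full. The second applies them from a sample. The third finds out where to sample. Fix a horizon $K$, and let
\[
B=20,\qquad\gamma=1/(B\ell),\qquad\cL=\ln(4n\bar pK\Gamma).
\]
A \emph{word} has $O(\cL)$ bits.

\subsection{Virtual Queues on All Time Scales}

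Given its iterate $x_i(k)$, agent $i$ rounds each $g_i^j(x_i(k))$ down to a multiple of $1/(nK)$. Let $a(k)\in\mathbb R^{\bar p}$ be the shared sum of the rounded vectors. All iterates will lie in $X$, so entrywise
\begin{equation}\label{eq:round}
g(x(k))-1/K\le a(k)\le g(x(k))\le1.
\end{equation}

For $0\le r<h$, a \emph{block} of level $r$ is a set of iterations $\{b2^r+1,\ldots,(b+1)2^r\}$ with $b\in\{0,1,\ldots\}$. Each iteration lies in $h$ blocks. Blocks of length $m$ are \emph{epochs}. Each block $I$ has a shared queue
\[
Q_I(k)=\sum_{t\in I,\,t\le k}a(t).
\]

Suppose that iteration $k$ lies in the epoch $E=\{k_0+1,\ldots,k_0+m\}$. Its reference multipliers and its temperature are
\begin{equation}\label{eq:ref}
\begin{split}
v_j=v_{E,j}&=\frac1{\bar p}\exp\Bigl(\frac1{2B}\sum_{t=1}^{k_0}a_j(t)\Bigr),\\
T=T(k)&=B\Bigl(1+\frac{k-k_0}m\Bigr).
\end{split}
\end{equation}
For $I\ni k$, predict $Q_I(k)$ by $\tilde Q_I=Q_I(k-1)+a(k-1)$. The multiplier of iteration $k$ is $\lambda=u+\rho\ge0$, where
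\begin{equation}\label{eq:lam}
u_j=v_je^{\tilde Q_{E,j}/T},\qquad
\rho_j=\frac{\mathbf 1_{j\in\cJ}}{phT}\sum_{I\ni k}(\tilde Q_{I,j})_+.
\end{equation}

The term $u$ is an exponential multiplier \cite{TB} with the one-step prediction of \cite{YN,WWL}. The rising temperature creates a dissipation that pays for the sampling error. The term $\rho$ penalizes upward movement of every dense queue on every time scale, including queues whose $u_j$ is negligible. This is what will make the queues cheap to follow.

\subsection{Sampled Proximal Update}

Let $\hat S$ be a public estimate of the dense entries of $Q_E(k-1)$. For sparse $j$, put $\hat S_j=Q_{E,j}(k-1)$. Define
\begin{equation}\label{eq:w}
w_j=v_je^{((\hat S_j)_++2)/T},\qquad \pi_j\propto w_j+\frac1p\quad(j\in\cJ).
\end{equation}
The root draws $j_1,\ldots,j_m$ independently from the distribution $\pi$. The network then makes $\lambda_{j_1},\ldots,\lambda_{j_m}$ public, using $h$ sums for each.

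Put $\bar v_j=v_j$ for $j\in\cJ$ and $\bar v_j=\lambda_j$ otherwise. Agent $i$ keeps an auxiliary vector $y_i$. For $s=1,\ldots,m$, it computes
\begin{align}
z_i^s=\arg\min_z\Bigl\{&F_i(z)+\sum_j\bar v_jg_i^j(z)\nonumber\\
&+\frac{\|z-x_i(k-1)\|^2+m\|z-y_i\|^2}{2\gamma}\Bigr\}.\label{eq:z}
\end{align}
By a fixed rule that does not use $j_s,\ldots,j_m$, it selects $\xi_i^0\in\partial F_i(z_i^s)$ and $\xi_i^j\in\partial g_i^j(z_i^s)$ satisfying the optimality condition
\begin{equation}\label{eq:opt}
\frac m\gamma(y_i-z_i^s)=\xi_i^0+\sum_j\bar v_j\xi_i^j+\frac{z_i^s-x_i(k-1)}\gamma.
\end{equation}
These subgradients exist because the $g_i^j$ are finite. The agent then updates
\begin{equation}\label{eq:y}
y_i\leftarrow z_i^s-\frac\gamma m\cdot\frac{\lambda_{j_s}-v_{j_s}}{\pi_{j_s}}\,\xi_i^{j_s}.
\end{equation}
Finally, $x_i(k)=\frac1m\sum_sz_i^s$. These $m$ steps need no communication.

This loop adapts the inner loops of \cite{Lan,CJST}. The correction in \eqref{eq:y} may have a negative coefficient. Reusing the subgradients of \eqref{eq:opt} makes that harmless for nonsmooth constraints.

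\subsection{Sketches for Tracking the Queues}\label{ssec:track}

Vectors in this subsection are indexed by $\cJ$. Write $S_\tau=Q_E(k_0+\tau)$, and start each epoch with $\hat S_0=0$.

After iteration $k=k_0+\tau$ with $\tau<m$, let $I$ be the largest block ending at $k$, and let $\tau'=\tau-|I|$. Consider the shared vector
\begin{equation}\label{eq:zeta}
\zeta_j=\frac{h(S_{\tau,j}-S_{\tau',j})}{\omega_j},\qquad\omega_j=1+\tfrac12(\hat S_{\tau',j})_-.
\end{equation}
We search for its large entries on a complete binary tree with leaf set $\cJ$.

The root agent broadcasts fresh seeds for $\nu=\lceil128\ln(40pK)\rceil$ independent vectors in $\{\pm1\}^p$. Each has four-wise independent uniform entries and a seed of $O(\ln p)$ bits \cite{AMS}. To \emph{test} a node $J\subseteq\cJ$, the network computes the $\nu$ signed sums of $(\zeta_j)_{j\in J}$. Each agent first rounds its summand to the nearest multiple of $1/(4n)$. The test is positive if more than $\nu/8$ of the sums exceed $3/8$ in magnitude.

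The search tests $\cJ$ and then the children of every positive node. For each positive leaf $j$, the network computes $\hat S_{\tau,j}=S_{\tau,j}$. For all other $j$, it sets $\hat S_{\tau,j}=\hat S_{\tau',j}$.

Tree search for large entries appears in \cite{CM}, and maintenance of a vector over dyadic scales in \cite{CJJS2}. What is new here is that the multipliers themselves bound the cost of the search.

\subsection{Distributed Implementation}

Algorithm~\ref{alg} combines the three parts. An iteration takes $O(\ln p)$ successive sweeps, and every transmitted number fits in one word. A sparse multiplier $\lambda_j$ depends only on the history of $a_j$, so the agents that need it can compute it.

\begin{algorithm}[htb]
\caption{SQUID}\label{alg}
\begin{algorithmic}[1]
\small
\STATE Each agent chooses $x_i(0)=y_i\in\operatorname{dom}F_i$.
\FOR{$k=1,\ldots,K$}
\STATE The owner of each sparse constraint $j$ collects $a_j(k-1)$ and returns it to the agents in that constraint.
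\STATE If $k$ opens an epoch, the network sums the dense entries of $\sum_{t=1}^{k-1}a(t)$, forms $v$ by \eqref{eq:ref}, and sets $\hat S_0=0$.
\STATE The root draws and broadcasts $j_1,\ldots,j_m$, using \eqref{eq:w} with $\hat S=\hat S_{k-k_0-1}$.
\STATE The network evaluates \eqref{eq:lam} at these indices.
\STATE Each agent runs \eqref{eq:z}--\eqref{eq:y} and obtains $x_i(k)$.
\STATE Unless $k$ closes an epoch, the network computes $\hat S_{k-k_0}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

Let $\E_k$ denote expectation given everything before iteration $k$, and let $y(k)$ be the value of $y$ after that iteration. Define
\begin{gather*}
\Psi(k)=\frac{\|x(k)-x^\star\|^2+\|y(k)-x^\star\|^2}{2\gamma},\\
\sigma_k^2=\sum_{j\in\cJ}\frac{(\lambda_j-v_j)^2}{\pi_j},\qquad Z_k=1+\sum_{j=1}^{\bar p}w_j.
\end{gather*}
The first lemma says that the sampled update acts as an exact proximal step with multiplier $\lambda$, apart from a variance term.

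\begin{lemma}\label{lem:primal}
Under Assumption~\ref{asm},
\begin{align*}
\E_k\Bigl[&\Psi(k)+F(x(k))-F^\star+\langle\lambda,a(k)\rangle\\
&+\frac{\|x(k)-x(k-1)\|^2}{2\gamma}\Bigr]\le\Psi(k-1)+\frac{\gamma\sigma_k^2}{2m}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:primal}.\end{proof}

For a block $I$ that has begun by iteration $k$, let $T_I=T(\min\{k,\max I\})$. With sums over such epochs and blocks, define
\begin{align*}
W(k)&=\sum_ET_E\sum_jv_{E,j}\bigl(e^{Q_{E,j}(k)/T_E}-1\bigr)\\
&\quad+\sum_I\sum_{j\in\cJ}\frac{(Q_{I,j}(k))_+^2}{2phT_I},\\
\Xi(k)&=\sum_I\sum_{j\in\cJ}(Q_{I,j}(k))_+^2.
\end{align*}
The second lemma exhibits the dissipation that cancels the variance.

\begin{lemma}\label{lem:dual}
Suppose Assumption~\ref{asm} holds and the estimate used in iteration $k$ satisfies
\begin{equation}\label{eq:acc}
\|\hat S_+-(Q_E(k-1))_+\|_\infty\le1.
\end{equation}
Then
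\begin{align*}
W(k)-W(k-1)\le{}&\langle\lambda,a(k)\rangle-\frac{B\sigma_k^2}{2mZ_k}\\
&+\frac{Z_k}{2B}\|a(k)-a(k-1)\|_\infty^2.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

A test of $J$ \emph{errs} if it is negative while $\|\zeta_J\|\ge1$, or positive while $\|\zeta_J\|\le1/16$. The third lemma charges the cost of tracking to $\Xi$.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{asm}, with probability at least $19/20$ no test errs in $K$ iterations. If none has erred through iteration $k$, then \eqref{eq:acc} holds through iteration $k+1$, and tracking has cost
\[
O\bigl((p+k\sqrt p)\cL^7+\Xi(k)\cL^6\bigr)
\]
words per link.
\end{lemma}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

The function $W$ controls both the violations and $\Xi$, so one supermartingale bounds the error and the traffic together. We state the result for the original problem, with $\bar x(k)=\frac1k\sum_{t=1}^kx(t)$.

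\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm} holds. With probability at least $0.85$, for all $1\le k\le K$,
\begin{align*}
|F(\bar x(k))-F^\star|&\le\frac{800\,\Lambda LR\ln(4\bar p)}k,\\
\max_jg^j(\bar x(k))&\le\frac{1600\,LR\ln(4\bar p)}k,
\end{align*}
and the first $k$ iterations send
\[
O\bigl((p+k\sqrt p)\cL^9+kc\cL\bigr)
\]
bits over each link.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\epsilon\le1$. With probability at least $0.85$, SQUID reaches objective error $\epsilon\Lambda LR$ and violation at most $\epsilon LR$ in every constraint, using $\tilde O(p+(\sqrt p+c)/\epsilon)$ bits per link.
\end{corollary}
\begin{proof}
Take $K=\lceil1600\ln(4\bar p)/\epsilon\rceil$. Stopping any run that exceeds the bit bound makes that bound hold in the worst case.
\end{proof}

\subsection{Comparison with Related Works}

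Table~\ref{tab} lists the traffic per link, omitting problem constants and logarithms. Centralized methods are charged only one number per constraint evaluation.

\begin{table}[htb]
\centering
\caption{Traffic for $p$ dense constraints and accuracy $\epsilon$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Method&Constraints&Traffic\\\hline
IPLUX \cite{WWL}&nonsmooth&$p/\epsilon$\\\hline
matrix games \cite{KOS}&linear&$p\epsilon^{-2/3}$\\\hline
ball acceleration \cite{Asi}&nonsmooth&$p\epsilon^{-2/3}+\epsilon^{-2}$\\\hline
ball acceleration \cite{CJJS}&smooth&$p\epsilon^{-2/3}+\sqrt p/\epsilon$\\\hline
ball acceleration \cite{CJJS2}&smooth&$p\epsilon^{-1/3}+\epsilon^{-2}$\\\hline
SQUID&nonsmooth&$p+\sqrt p/\epsilon$\\\hline
\end{tabular}
\end{table}

SQUID asks more of the agents than IPLUX does. It needs a spanning tree, the bounds in Assumption~\ref{asm}, and $\sqrt p$ local proximal steps per iteration. Its message size is an average over iterations. It measures equality violations entrywise, whereas \cite{WWL} uses the Euclidean norm. Its constants and logarithmic factors are large, and we make no claim about practical speed.

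\section{Lower Bound}\label{sec:lower}

We use the standard model of two-party communication with public randomness. Each agent knows its own functions completely and outputs its own variable. The bound extends to the bits crossing any cut of a larger network, by giving trivial data to all but one agent on each side.

\begin{theorem}\label{thm:lower}
Let $p$ be sufficiently large and $p^{-5/9}\le\epsilon\le1/10$. Consider the two-agent instances with $p$ constraints that satisfy Assumption~\ref{asm} with $L=R=3$ and $\Lambda=\Gamma=1$. Suppose that on each of them a protocol returns, with probability at least $2/3$, a point with
\[
F(x)-F^\star\le\epsilon,\qquad\max_jg^j(x)\le\epsilon.
\]
Then it exchanges $\Omega\bigl(p+\sqrt p/(\epsilon\ln^3p)\bigr)$ bits in the worst case.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The second term comes from the following fact about random rotations.

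\begin{proposition}\label{prop}
Let $10^4\le\kappa\le d^{1/18}$, with $d$ sufficiently large. Give two agents independent Haar matrices $A_1,A_2\in SO(d)$, one each. If the transcript of a deterministic protocol determines a unit vector $x$ with $\E\|x-A_2A_1x\|\le3/\kappa$, then the protocol has length $\Omega(d\kappa)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\begin{corollary}
On the instances of Theorem~\ref{thm:lower}, suppose that for every $K\le p$ an algorithm attains error $p^{o(1)}/K$ with probability $2/3$, using $p^{1+o(1)}+Kp^\beta$ bits. Then $\beta\ge1/2$.
\end{corollary}
\begin{proof}
Take $\epsilon=p^{-5/9}$ and $K=p^{5/9+o(1)}$. Theorem~\ref{thm:lower} gives $p^{19/18-o(1)}\le p^{1+o(1)}+p^{5/9+\beta+o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The $O(1/k)$ rate for nonsmooth convex programs with $p$ dense constraints can be kept with messages of average size $\tilde O(\sqrt p)$, and this exponent is optimal. For $\epsilon\ge p^{-5/9}$, the total cost is $p+\sqrt p/\epsilon$ bits up to logarithmic factors. The upper bound holds at every accuracy. How far the matching lower bound extends is left open here.

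\appendix

\subsection{Proof of Lemma~\ref{lem:primal}}\label{app:primal}

Stack the agents' vectors and write $x'=x(k-1)$. In inner step $s$, let $z=z^s$, and let $y$ and $y^+$ be the auxiliary vector before and after \eqref{eq:y}. Each $\xi^j$ with $j\ge1$ is a subgradient of $g^j$, so $\|\xi^j\|\le1$. Averaging over $j_s$ gives
\begin{align*}
\E\|y^+-x^\star\|^2\le{}&\|z-x^\star\|^2+\frac{\gamma^2\sigma_k^2}{m^2}\\
&-\frac{2\gamma}m\sum_j(\lambda_j-\bar v_j)\langle\xi^j,z-x^\star\rangle.
\end{align*}
Also $\|z-x^\star\|^2\le\|y-x^\star\|^2-2\langle y-z,z-x^\star\rangle$. Substituting \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:inner}
\E\|y^+-x^\star\|^2\le\|y-x^\star\|^2-\frac{2\gamma}mb_s+\frac{\gamma^2\sigma_k^2}{m^2},
\end{equation}
where $b_s=\langle\xi^0+\sum_j\lambda_j\xi^j+(z-x')/\gamma,\,z-x^\star\rangle$.

Since $\lambda\ge0$ and $g(x^\star)\le0$,
\begin{align*}
b_s\ge{}&F(z)-F^\star+\langle\lambda,g(z)\rangle\\
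&+\frac{\|z-x'\|^2+\|z-x^\star\|^2-\|x'-x^\star\|^2}{2\gamma}.
\end{align*}
The right-hand side is convex in $z$. Sum \eqref{eq:inner} over $s$, divide by $2\gamma$, and apply Jensen's inequality and $g(x(k))\ge a(k)$.

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Only the terms of $W$ whose blocks contain $k$ change in iteration $k$. Let $\Phi(\alpha,T')$ be their sum when the queues are $Q_I(k-1)+\alpha$ and the temperature is $T'$. Each term is the perspective of a convex function, so $\Phi$ is jointly convex. It is also continuously differentiable.

A block that begins at $k$ contributes zero at $\alpha=0$, whatever the temperature. With $a=a(k)$, $a'=a(k-1)$ and $T=T(k)$, we therefore have
\[
W(k)-W(k-1)=\Phi(a,T)-\Phi(0,T-B/m).
\]
By \eqref{eq:lam}, $\nabla_\alpha\Phi(a',T)=\lambda$. Convexity gives
\begin{equation}\label{eq:d1}
\Phi(a',T)-\Phi(0,T-\tfrac Bm)\le\langle\lambda,a'\rangle+\tfrac Bm\partial_T\Phi(a',T).
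\end{equation}

From \eqref{eq:acc} and $a'\le1$,
\begin{equation}\label{eq:wdom}
w_j\ge v_je^{((Q_{E,j}(k-1))_++1)/T}\ge\max\{u_j,v_j\}.
\end{equation}
Differentiating in the temperature yields
\begin{align}
-\partial_T\Phi(a',T)&=\sum_j\Bigl(u_j\ln\frac{u_j}{v_j}-u_j+v_j\Bigr)+\sum_{j\in\cJ}\sum_{I\ni k}\frac{(\tilde Q_{I,j})_+^2}{2phT^2}\nonumber\\
&\ge\frac12\sum_{j\in\cJ}\Bigl(\frac{(u_j-v_j)^2}{w_j}+p\rho_j^2\Bigr)\nonumber\\
&\ge\frac12\sum_{j\in\cJ}\frac{(\lambda_j-v_j)^2}{w_j+1/p}\ge\frac{\sigma_k^2}{2Z_k}.\label{eq:d2}
\end{align}
The first inequality uses Taylor's formula for $u\ln u$, \eqref{eq:wdom}, and Cauchy--Schwarz over the $h$ blocks. The second is Cauchy--Schwarz again. The third holds because the normalizing constant of $\pi$ is at most $Z_k$.

Finally, $\Phi(\cdot,T)$ is separable. By \eqref{eq:wdom}, its $j$th partial derivative is Lipschitz on $(-\infty,1]$ with constant $(w_j+\mathbf 1_{j\in\cJ}/p)/B$. These constants sum to $Z_k/B$, so
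\[
\Phi(a,T)-\Phi(a',T)\le\langle\lambda,a-a'\rangle+\frac{Z_k}{2B}\|a-a'\|_\infty^2.
\]
Add this to \eqref{eq:d1} and use \eqref{eq:d2}.

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\subsubsection{Reliability of the tests}
A signed sum over $J$ has second moment $\|\zeta_J\|^2$ and fourth moment at most $3\|\zeta_J\|^4$. If $\|\zeta_J\|\ge1$, its magnitude exceeds $1/2$ with probability at least $3/16$, by the Paley--Zygmund inequality. If $\|\zeta_J\|\le1/16$, its magnitude exceeds $1/4$ with probability at most $1/16$, by Chebyshev's inequality.

Rounding changes a sum by at most $1/8$. The signs are drawn after $\zeta$ is fixed, so Hoeffding's inequality bounds the error probability of a test by $e^{-\nu/128}\le1/(40pK)$. A union bound over fewer than $2p$ nodes and $K$ iterations gives $1/20$.

\subsubsection{Accuracy}
Assume from now on that no test has erred. Then the search finds every $j$ with $|\zeta_j|\ge1$.

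Let $e(\tau)\le h$ count the ones in the binary expansion of $\tau$, so that $e(\tau')=e(\tau)-1$. We claim that
\begin{equation}\label{eq:inv}
|S_{\tau,j}-\hat S_{\tau,j}|\le\frac{e(\tau)}h\Bigl(1+\tfrac12(\hat S_{\tau,j})_-\Bigr).
\end{equation}
If $j$ is found, the error is zero. Otherwise $\hat S_{\tau,j}=\hat S_{\tau',j}$ and $|S_{\tau,j}-S_{\tau',j}|<\omega_j/h$, and the claim follows by induction.

If $\hat S_{\tau,j}\ge0$, then \eqref{eq:inv} bounds the error by $1$. If $\hat S_{\tau,j}<0$, it gives $S_{\tau,j}\le1$. This proves \eqref{eq:acc}.

\subsubsection{Cost of one search}
Let $\mu=\sum_j\min\{1,\zeta_j^2\}$. A positive node contributes more than $1/256$ to $\mu$, and nodes of equal depth are disjoint. The search therefore uses $O(\nu(1+h\mu))$ words.

Define $\chi(s)=s$ for $s\ge0$ and $\chi(s)=-\ln(1-s)$ for $s<0$. Its derivative is $1/(1+s_-)$, so $\chi$ is increasing and $1$-Lipschitz. Within distance $1+s'_-$ of $s'$, the derivative is at least $1/(2(1+s'_-))$. Hence
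\[
\min\Bigl\{1,\frac{|s-s'|}{1+s'_-}\Bigr\}\le2|\chi(s)-\chi(s')|.
\]
By \eqref{eq:inv}, $1+(S_{\tau',j})_-\le3\omega_j$. Applying $\chi$ entrywise, we get
\begin{equation}\label{eq:mu}
\mu\le36h^2\|\chi(S_\tau)-\chi(S_{\tau'})\|^2.
\end{equation}

\subsubsection{Cost of an epoch}
Fix an epoch. If it is incomplete, continue it with $a(t)=0$ for $t>k$. For each of its blocks $I$, let $\delta_I$ be the increment of $\chi(S)$ over $I$. Define $U_r,D_r\ge0$ by
\[
U_r^2=\sum_{|I|=2^r}\|(\delta_I)_+\|^2,\qquad D_r^2=\sum_{|I|=2^r}\|(\delta_I)_-\|^2.
\]
Then $\sum_rU_r^2\le\Xi_E$, where $\Xi_E$ is this epoch's part of $\Xi(k)$.

Downward movement is controlled by upward movement. Checking signs shows that, for real $\alpha$ and $\alpha'$,
\[
\|(\alpha,\alpha')_-\|\le(\alpha+\alpha')_-+\|(\alpha,\alpha')_+\|.
\]
Apply this to each coordinate of the two halves of each block. Minkowski's inequality gives $D_r\le D_{r+1}+U_r$.

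Moreover, $D_{h-1}\le\sqrt p\ln(1+m(n\Gamma+1))=O(\sqrt p\,\cL)$. Hence $D_r\le O(\sqrt p\,\cL)+\sqrt{h\Xi_E}$, and
\[
\sum_I\|\delta_I\|^2=O(hp\cL^2+h^2\Xi_E).
\]
Different searches use different blocks. Sum \eqref{eq:mu} over all searches in the $\lceil k/m\rceil$ epochs, and use $h,\nu=O(\cL)$ and $p\lceil k/m\rceil\le p+k\sqrt p$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Define
\begin{align*}
V(k)={}&\Psi(k)+W(k)+\sum_{t=1}^k(F(x(t))-F^\star)\\
&+2B\ell+1+\frac{K-k}{2\gamma K^2}.
\end{align*}
Since $\Psi(0)\le1/\gamma=B\ell$ and $W(0)=0$, we have $V(0)\le3.5B\ell+1\le80\ell$.

\subsubsection{A lower bound on $V$}
With $E$, $v$ and $T$ those of iteration $k$, let
\[
Y(k)=\Bigl(1-\frac T{2B}\Bigr)\|v\|_1+\frac T{2B}\sum_jv_je^{Q_{E,j}(k)/T},
\]
and let $Y(0)=1$. Every completed epoch has temperature $2B$. By \eqref{eq:ref}, the exponential part of $W(k)$ thus telescopes to $2B(Y(k)-1)$.

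Convexity of the exponential gives $Y(k)\ge\sum_jv_je^{Q_{E,j}(k)/(2B)}$. With \eqref{eq:round} and the convexity of $g$, this implies
\begin{align*}
2B\ln Y(k)&\ge\max_j\sum_{t=1}^ka_j(t)-2B\ell\\
&\ge k\max_jg^j(\bar x(k))-1-2B\ell.
\end{align*}
Using $Y-1-\ln Y\ge(Y/2-1)_+$, $T_I\le2B$ and the convexity of $F$, we obtain
\begin{equation}\label{eq:V}
V(k)\ge k\cP(\bar x(k))+B(Y(k)-2)_++\frac{\Xi(k)}{4Bph}.
\end{equation}
All three terms are nonnegative.

\subsubsection{The supermartingale}
Let $k^\dagger$ be the first iteration after which $V\ge800\ell$ or a test has erred, and let $k^\dagger=K$ if there is none. Consider $k\le k^\dagger$.

By \eqref{eq:V}, $Y(t)\le2+40\ell\le42\ell$ for $t<k$. By Lemma~\ref{lem:track}, \eqref{eq:acc} holds. We also have $\|v\|_1=Y(k_0)$, and the temperature increases within an epoch. Therefore
\[
\sum_jv_je^{(Q_{E,j}(k-1))_+/T(k)}\le Y(k_0)+2Y(k-1)\le126\ell.
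\]
It follows that
\[
Z_k\le1+126e^{3/B}\ell\le200\ell=\frac B{2\gamma}.
\]

Now add Lemmas~\ref{lem:primal} and~\ref{lem:dual}. The terms $\langle\lambda,a(k)\rangle$ cancel, and the coefficient of $\sigma_k^2$ is nonpositive. By \eqref{eq:round},
\[
\frac{Z_k}{2B}\|a(k)-a(k-1)\|_\infty^2\le\frac{\|x(k)-x(k-1)\|^2+K^{-2}}{2\gamma}.
\]
Hence $\E_kV(k)\le V(k-1)$.

Thus $V(\min\{k,k^\dagger\})$ is a nonnegative supermartingale. By the maximal inequality, it reaches $800\ell$ with probability at most $1/10$. Together with Lemma~\ref{lem:track}, this shows that with probability at least $0.85$ no test errs and $V(k)<800\ell$ for all $k\le K$.

\subsubsection{Error and traffic}
On this event, \eqref{eq:V} and \eqref{eq:pen} give the error bounds, after undoing the scaling and padding.

Inequality \eqref{eq:V} also gives $\Xi(k)=O(p\cL^2)$, so tracking costs $O((p+k\sqrt p)\cL^8)$ words. The remaining traffic is $O(p)$ words per epoch and $O(mh+c)$ words per iteration. Multiplying by the word length completes the proof.

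\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $C$ be the length of the protocol, and set
\[
\theta=1-1/\kappa,\qquad\eta=\kappa^{-4},\qquad\delta=\eta^4.
\]
Note that $\delta d\ge d^{1/9}$. Given any partial transcript, $A_1$ and $A_2$ remain independent. Their conditional means $\bar A_1,\bar A_2$ are contractions and are initially zero. We follow
\[
\varphi(\bar A_1,\bar A_2)=\tr\bigl[(I-\theta\bar A_2\bar A_1)^{-1}-I\bigr]=\sum_{j\ge1}\theta^j\tr(\bar A_2\bar A_1)^j,
\]
which is symmetric in its arguments. We show that communication raises its expectation slowly, while a known almost-fixed vector makes it large.

\subsubsection{Keeping the covariances small}
We first extend the protocol, using the idea of reducing correlations by conditioning \cite{RT,Eldan}. After sending a bit, agent $i$ checks whether $\langle A_i,\Theta\rangle$ has conditional variance above $\delta$ for some $\Theta$ with $\|\Theta\|_F=1$. If so, it takes such a $\Theta$, determined by the transcript, and announces $\langle A_i,\Theta\rangle$ on a grid of spacing $\sqrt\delta$. It repeats this until no such $\Theta$ remains.

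A bit together with the announcements that follow it is a \emph{move}. The initial covariance of each matrix is $I/d\preceq\delta I$. Both conditional covariances are therefore at most $\delta I$ between moves.

Let $\varrho=\E(\|\bar A_1\|_F^2+\|\bar A_2\|_F^2)\le2d$ at the end of the extended protocol. An announcement takes $O(\ln d)$ bits. It lowers the variance in its direction to at most $\delta/4$, so it raises $\|\bar A_i\|_F^2$ by at least $3\delta/4$ in expectation. Hence announcements stop almost surely, and their expected number is at most $2\varrho/\delta$. The transcript has entropy at most $C+O(\varrho\ln d/\delta)$.

Concentration on $SO(d)$ \cite[Ch.~5]{Meckes} gives an absolute constant $c_0$ such that $\ln\E e^{\langle A_i,\Theta\rangle}\le c_0\|\Theta\|_F^2/d$ for all $\Theta$. Apply the variational formula for relative entropy with $\Theta=d\bar A_i/(2c_0)$. It shows that the conditional law of $A_i$ has relative entropy at least $d\|\bar A_i\|_F^2/(4c_0)$ with respect to Haar measure.

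Averaging over transcripts gives $d\varrho/(4c_0)\le C+O(\varrho\ln d/\delta)$. Since $\delta d\ge d^{1/9}$,
\begin{equation}\label{eq:info}
\varrho=O(C/d).
\end{equation}

\subsubsection{Upper bound on $\E\varphi$}
Divide the moves into phases. A phase ends when the protocol ends, or as soon as $(\bar A_1,\bar A_2)$ is at Frobenius distance greater than $\eta$ from its value at the start of the phase. We halt at the end of a phase if the protocol has ended or $\|\bar A_1\|_F^2+\|\bar A_2\|_F^2>\kappa$.

Condition on the start of a phase. Let $\Delta_1,\Delta_2$ be the increments over the phase, and let $\|\Delta\|^2=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2$. We have three facts:
\begin{enumerate}[(i)]
\item Each $\Delta_i$ has mean zero and covariance at most $\delta I$.
\item $\E[\Delta_1\otimes\Delta_2]=0$, because $\bar A_1\otimes\bar A_2$ is the conditional mean of $A_1\otimes A_2$ and hence a martingale.
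\item $\min_i\|\Delta_i\|_F\le\eta$, because the last move changes only one matrix.
\end{enumerate}

Split the increment of $\varphi$ into the two increments in which only one argument changes, plus the mixed difference. The mixed difference is
\[
\int_0^1\!\!\int_0^1\partial_1\partial_2\varphi(\bar A_1+s\Delta_1,\bar A_2+t\Delta_2)[\Delta_1,\Delta_2]\,ds\,dt.
\]
By (ii), the integrand at $s=t=0$ has mean zero.

A third partial derivative of the $j$th trace in $\varphi$ is a sum of at most $j^3$ traces. Each involves three increments and otherwise only contractions, so it is bounded by the product of their Frobenius norms. Since $\sum_jj^3\theta^j\le6\kappa^4$, the integrand differs from its value at the origin by at most
\[
6\kappa^4\|\Delta_1\|_F\|\Delta_2\|_F(\|\Delta_1\|_F+\|\Delta_2\|_F)\le12\|\Delta\|^2,
\]
where we used (iii).

Next let only the first argument change. Put $G=(I-\theta\bar A_2\bar A_1)^{-1}$, and let $G'$ be the same matrix with $\bar A_1+\Delta_1$ in place of $\bar A_1$. Both have norm at most $\kappa$. By the resolvent identity, the increment is a linear function of $\Delta_1$ plus
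\[
\theta^2\tr\bigl[(\bar A_2\Delta_1G\bar A_2)(\Delta_1GG')\bigr].
\]
Applying (i) to each entry gives
\[
\E\|\bar A_2\Delta_1G\bar A_2\|_F^2\le\delta\|\bar A_2\|_F^2\|G\bar A_2\|_F^2\le\delta\kappa^4.
\]
The expected increment is therefore at most
\[
\kappa^4\sqrt\delta\,(\E\|\Delta_1\|_F^2)^{1/2}\le\tfrac12(\eta^2+\E\|\Delta_1\|_F^2).
\]
The same bound holds for the second argument.

A phase thus raises $\varphi$ by at most $\eta^2+13\E\|\Delta\|^2$ in expectation. Orthogonality of martingale increments gives $\E\sum\|\Delta\|^2\le\varrho$. Every phase but the last has $\|\Delta\|>\eta$, so the expected number of phases is at most $1+\varrho/\eta^2$. At the halting time,
\begin{equation}\label{eq:drift}
\E\varphi\le1+14\varrho.
\end{equation}

\subsubsection{Lower bound on $\E\varphi$}
Let $N=\bar A_2\bar A_1$ and $G=(I-\theta N)^{-1}$. Then
\[
H:=G+G^T-I=G(I-\theta^2NN^T)G^T\succeq GG^T/\kappa,
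\]
and $2\varphi=\tr(H-I)$.

Obtain $N'$ from $N$ by setting its singular values above $1/2$ to zero. There are at most $2\|N\|_*$ of them. The matrix $H'$ built from $N'$ satisfies
\[
\|H'-I\|_*\le4\|N\|_*,\qquad\operatorname{rank}(H-H')\le4\|N\|_*.
\]
By eigenvalue interlacing and $H\succeq0$, the positive eigenvalues of $I-H$ sum to at most $8\|N\|_*$. Since $\|N\|_*\le\|\bar A_1\|_F\|\bar A_2\|_F$,
\begin{equation}\label{eq:pos}
2\varphi\ge\|G\|^2/\kappa-1-4(\|\bar A_1\|_F^2+\|\bar A_2\|_F^2).
\end{equation}

At the end of the protocol, $N$ is the conditional mean of $A_2A_1$. By the inequalities of Jensen and Markov, $\|x-Nx\|\le6/\kappa$ with probability at least $1/2$. On this event, $\|G\|\ge\kappa/7$.

Halting before the end has probability at most $\varrho/\kappa$. Taking expectations in \eqref{eq:pos} at the halting time and using \eqref{eq:drift}, we find
\[
2+28\varrho\ge\frac\kappa{49}\Bigl(\frac12-\frac\varrho\kappa\Bigr)-1-4\varrho.
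\]
Hence $\varrho=\Omega(\kappa)$, and \eqref{eq:info} gives $C=\Omega(d\kappa)$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let the protocol use at most $C$ bits.

\subsubsection{The term $p$}
Deciding whether $\alpha,\beta\in\{0,1\}^p$ have a common $1$, with error probability at most $1/3$, takes $\Omega(p)$ bits \cite{KS}. Give $\alpha$ to agent~1 and $\beta$ to agent~2. Let $F_1(x_1)=x_1/2$ on $[0,1]$, let $F_2$ be the indicator of $\{0\}$, and put
\[
g^j(x)=(\alpha_j+\beta_j-1)/2-x_1.
\]
A valid multiplier puts weight $1/2$ on a common index if there is one, and is zero otherwise. A successful output has $x_1\ge2/5$ in the first case and $x_1\le1/5$ in the second. Hence $C=\Omega(p)$.

\subsubsection{The term $\sqrt p/\epsilon$}
Let $d$ be the largest odd integer with $4d\le p$, and let $\kappa=1/(8\epsilon\sqrt d)$. For large $p$ we have $\kappa\le d^{1/18}$. If $\kappa=O(\ln^3p)$, the first part already proves the theorem. We may therefore assume that $\kappa/\ln^3p$ exceeds a large constant.

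Give the agents $A_1,A_2\in SO(d)$, and put
\[
M=A_2A_1,\quad\theta=1-1/\kappa,\quad P=(I-\theta M)^{-1}/\kappa.
\]
Then $\|P\|\le1$. For a public unit vector $b$, let $F_1,F_2$ be the indicators of the unit ball of $\mathbb R^d$, and impose
\[
A_1x_1-x_2=0,\qquad x_1-\theta A_2x_2=b/\kappa.
\]
These are $4d$ inequalities, which we pad with zeros to $p$. They are satisfied by $x_1=Pb$ and $x_2=A_1x_1$, and Assumption~\ref{asm} holds with $q^\star=0$. A successful output satisfies
\begin{equation}\label{eq:res}
\|(I-\theta M)\kappa x_1-b\|\le2\kappa\epsilon\sqrt d=1/4.
\end{equation}

The agents can now apply $P$ to any public vector of norm $O(1)$ by iterative refinement. They keep a public approximate solution of the system with matrix $I-\theta M$. Exchanging $O(d\ln d)$ bits gives both of them its residual to within $d^{-8}$. They run the protocol on the normalized residual, and agent~1 publishes the rescaled correction to the same precision. They keep the correction if it halves the computed residual.

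By \eqref{eq:res}, each attempt succeeds with probability at least $2/3$ while the residual exceeds $d^{-5}$. After $O(\ln d)$ successes, they have applied $P$ with error at most $d^{-4}$.

Since $d$ is odd, $M$ has a fixed unit vector. A public uniformly random unit vector has overlap of magnitude at least $1/d$ with it, except with probability $O(d^{-1/2})$. The matrix $P$ is normal. On the eigenspace of $M$ with eigenvalue $z$, its eigenvalue has modulus
\[
(1+\theta\kappa^2|1-z|^2)^{-1/2}.
\]
This equals $1$ at $z=1$ and is at most $\sqrt{2/3}$ when $|1-z|\ge1/\kappa$. Applying $P$ to the random vector $O(\ln d)$ times and normalizing therefore yields a public unit vector $x$ with $\|x-Mx\|\le2/\kappa$. The accumulated error before normalization is only $O(d^{-4}\ln d)$.

Allow $O(\ln^2d)$ attempts in total, and output an arbitrary unit vector if they run out. By Hoeffding's inequality, this happens with probability at most $1/d$. Thus
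\[
\E\|x-Mx\|\le2/\kappa+O(d^{-1/2})\le3/\kappa.
\]
For Haar inputs, fix the random coins so that this bound still holds. Proposition~\ref{prop} then gives
\[
(C+d\ln d)\ln^2d=\Omega(d\kappa).
\]
By our assumption on $\kappa$, it follows that $C=\Omega(d\kappa/\ln^2d)=\Omega(\sqrt p/(\epsilon\ln^2p))$. Together with the first part, this proves the theorem.

\begin{thebibliography}{99}

\bibitem{WWL} X. Wu, H. Wang, and J. Lu, ``Distributed optimization with coupling constraints,'' arXiv:2102.12989, 2021.

\bibitem{FP} A. Falsone and M. Prandini, ``Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints,'' \emph{Automatica}, vol. 157, 2023.

\bibitem{GZ} K. Gong and L. Zhang, ``Decentralized proximal method of multipliers for convex optimization with coupled constraints,'' arXiv:2310.15596, 2023.

\bibitem{XX} Z. Xiong and Y. Xu, ``Alternating direction method of multipliers for nonlinear constrained convex problems and applications to distributed resource allocation and constrained machine learning,'' arXiv:2601.06977, 2026.

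\bibitem{Duan} Y. Duan, Z. Yang, X. Duan, and S. Zhu, ``A communication-efficient distributed optimization algorithm for problems with coupling constraints,'' arXiv:2512.02634, 2025.

\bibitem{Du} X. Du, B. Han, I. Notarnicola, K. H. Johansson, and A. I. Rikos, ``Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication,'' arXiv:2604.14861, 2026.

\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{Proc. COLT}, 2021.

\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Stochastic bias-reduced gradient methods,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{CJJS2} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions,'' in \emph{Proc. SODA}, 2024.

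\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.

\bibitem{Jia} Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang, and W. Zheng, ``Communication bounds for the distributed experts problem,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.

\bibitem{Yar} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.

\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{Journal of Complexity}, vol. 3, 1987.

\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.

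\bibitem{Gha} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.

\bibitem{TB} P. Tseng and D. P. Bertsekas, ``On the convergence of the exponential multiplier method for convex programming,'' \emph{Mathematical Programming}, vol. 60, 1993.

\bibitem{YN} H. Yu and M. J. Neely, ``A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs,'' \emph{SIAM Journal on Optimization}, vol. 27, 2017.

\bibitem{Lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Mathematical Programming}, vol. 159, 2016.

\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, and K. Tian, ``Variance reduction for matrix games,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{Journal of Computer and System Sciences}, vol. 58, 1999.

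\bibitem{CM} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{Journal of Algorithms}, vol. 55, 2005.

\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.

\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probability Theory and Related Fields}, vol. 176, 2020.

\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{KS} B. Kalyanasundaram and G. Schnitger, ``The probabilistic communication complexity of set intersection,'' \emph{SIAM Journal on Discrete Mathematics}, vol. 5, 1992.

\end{thebibliography}

\end{document}
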